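# Tight Limits of Multipoint Bandit Tracking with Time-Varying Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Giannakis studied bandit convex optimization with time-varying constraints, measuring regret against per-slot minimizers that move a total distance $V$ in $T$ slots. With two or more function values per slot and stepsize $\beta$, their regret has order $V/\beta+\beta T$. This paper determines how far that guarantee can be improved when nature chooses each loss after seeing the learner's $M$ actions. The game includes deterministic learners facing a sequence fixed in advance. For Lipschitz convex losses, every fixed dimension $d\ge2$, and $1\le V\le T$, the minimax regret is, up to logarithmic factors, $T$ if $M\le d$, $\sqrt{VT}$ if $M=d+1$, and $V$ if $M\ge d+2$. At $M=d+1$ the whole tradeoff $V/\beta+\beta T$ is optimal, so no learner can adapt to an unknown $V$. The matching algorithms are deterministic, and their constraint violation obeys the same bounds. For $M$ polynomial in $d$, the regret can stay nearly linear for $d^{d/2-o(d)}$ slots even if the minimizer never moves.

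## I. Introduction

A network controller often has to follow a drifting operating point while measuring its cost only at the few settings it tries. Motivated by fog computing, Chen and Giannakis [1] modeled this task as bandit convex optimization (BCO) with time-varying constraints. With two function values per slot and stepsize $\beta$, their BanSaP method has dynamic regret
$$O\big((1+V)/\beta+\beta T\big).\tag{1}$$
For $V\ge1$ this gives $O(V\sqrt T)$ when $V$ is unknown [1, Theorem 2], and $O(\sqrt{VT})$ when it is known [1, Corollary 1]. They report that additional function values leave these orders unchanged.

Two features of [1] leave the limits of (1) unclear. First, the benchmark *minimizes* each slot's problem, so lower bounds for arbitrary comparators do not apply. Second, the game in [1, Section II] lets nature choose *after* the learner acts, whereas the analysis needs the loss to be independent of the current random perturbation. We keep both features and solve the resulting game.

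The closest work on this order of play is by Agarwal, Dekel and Xiao [2], who recover full-information static regret from $d+1$ values when the losses are smooth. For per-slot minimizers, Yang et al. [3] obtain $O(V)$ regret when the entire loss is revealed, or from gradients of smooth losses that vanish at the minimizer. Their two-point bound for Lipschitz losses is $O(\sqrt{VT})$. Later work attains that rate for arbitrary comparators without knowing $V$, and proves it optimal for such comparators [4], [5]. One-point feedback is treated in [6]. These randomized methods all hide the current actions from nature.

When the minimizer does not move, exact separating hyperplanes give bounded regret [7]. A single fixed loss can also be minimized deterministically from polynomially many values [8], [9]. Here the loss changes after every batch of values, and finite differences of a nonsmooth loss need not give a separating hyperplane. Table I summarizes the comparison.

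**Table I. Related guarantees in fixed dimension, for $V\ge1$**

| Reference | Benchmark | Losses and feedback | Nature sees actions | Regret |
|---|---|---|---|---|
| [2] | Static | Smooth, $d+1$ values | Yes | $O(\sqrt T)$ |
| [3] | Minimizers | Lipschitz, entire loss | Yes | $O(V)$ |
| [1], [3] | Minimizers | Lipschitz, 2 values | No | $O(\sqrt{VT})$ |
| [4], [5] | Any path | Lipschitz, 2 values | No | $\Theta(\sqrt{VT})$ |
| This work | Minimizers | Lipschitz, $\le d$ values | Yes | $\Theta(T)$ |
| This work | Minimizers | Lipschitz, $d+1$ values | Yes | $\tilde\Theta(\sqrt{VT})$ |
| This work | Minimizers | Lipschitz, $\ge d+2$ values | Yes | $\tilde\Theta(V)$ |

Our contributions are as follows.

**c1)** We prove lower bounds for every $M$. At $M=d+1$, regret $B$ against a fixed minimizer forces regret of order $\min\{T,VT/B\}$ against a moving one (Theorem 1).

**c2)** We match these bounds up to logarithmic factors with deterministic algorithms, which also control the fit (Section III and Theorem 2).

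**c3)** We show that a superexponential dependence on $d$ is unavoidable for polynomial $M$ (Theorem 3).

*Notation.* $\mathbb B$ is the Euclidean unit ball, $\|\cdot\|$ is its norm, and $a^+=\max\{a,0\}$. Positive constants $c,C$ depend only on $d$ and may change between occurrences. $\tilde\Theta$ hides factors $C(\ln T)^C$. Throughout, $d\ge2$ and $T\ge3$.

## II. Multipoint Bandit Tracking with Constraints

In slot $t$ the learner selects $M$ actions $x_{1,t},\dots,x_{M,t}$ in a known convex set $\mathcal X\subset\mathbb R^d$. As in [1, Algorithm 1], they are selected together, possibly at random. Nature sees them and chooses a loss $f_t$, constraints $\mathbf g_t=(g_t^1,\dots,g_t^N)$, and a point
$$x_t^*\in\arg\min\{f_t(x):x\in\mathcal X,\ \mathbf g_t(x)\le\mathbf 0\}.\tag{2}$$
The learner then observes $\mathbf g_t$ and the values $f_t(x_{i,t})$. Nature has *budget* $V$ if $\sum_{t\ge2}\|x_t^*-x_{t-1}^*\|\le V$ on every run.

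This order of play describes users who react to the settings being tried. It also describes a deterministic controller facing a sequence fixed in advance, because nature can simulate such a controller.

## III. Perturbed Work-Function Methods

### A. A potential for tracking

Let $\eta$ be the Slater margin in (as3) below, and define
$$h_t=\frac{f_t+(4/\eta)\max_n(g_t^n)^+}{1+4/\eta},\qquad r_t=\max_i h_t(x_{i,t})-h_t(x_t^*).$$
The learner knows $h_t$ at its actions. By Lemma 1, it suffices to bound $\sum_t r_t$.

Fix a finite $(1/T)$-net $\mathcal G\subset\mathcal X$ that affinely spans $\mathbb R^d$. Let $\xi$ have density proportional to $\exp(-\lambda\|\xi\|)$, where $\lambda=2\ln(2^dT)$. For $W:\mathcal G\to\mathbb R$, define
$$\Psi(W)=\mathbb E\min_{x\in\mathcal G}\{W(x)-\langle\xi,x\rangle\}.$$
Let $\pi$ be the law of the almost surely unique minimizer $x_\xi$, and let $z$ be its mean. Every vertex of $\operatorname{conv}\mathcal G$ has positive mass, so $\pi$ affinely spans $\mathbb R^d$ and $z$ is interior to $\mathcal X$.

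The learner maintains a work function $W_t$, which scores candidate paths by their length minus a multiple of the regret they would have caused. Averaging a tilted work function is an idea of Sellke [10]. Our $W_t$ is not convex, and we control it by localizing the stability argument for nonconvex follow-the-perturbed-leader [11].

### B. Two query designs

The *corner* of a simplex at a vertex is its tangent cone there, reflected through that vertex. If a convex function is largest at this vertex, it is at least as large on the whole corner. This is a classical principle of derivative-free optimization [8]. Simplices with mass in every corner also arise in Pach's selection theorem [12].

The *centered design* (Lemma 3) uses such a simplex together with an interior point. The gap between the largest value and the interior value bounds the regret. The same gap measures how firmly one corner is excluded, so the information gained pays for the regret.

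With only $d+1$ points, nature can return equal values and exclude nothing. The *corner design* (Lemma 4) therefore places $\pi$ almost entirely in one corner, which makes equal values cost $O(\beta)$. It leaves enough mass in the other corners that excluding any of them raises $\Psi$ by nearly $\beta$.

> **Algorithm 1**
> 1. Set $W_1=0$. Take $\beta=0$ if $M\ge d+2$, and $\beta\in[1/T,1]$ if $M=d+1$.
> 2. In slot $t$, form $\pi$ and $z$ from $W_t$.
> 3. If $M\ge d+2$, or $\mathbb E_\pi|\langle e,x-z\rangle|\le4\beta$ for some unit vector $e$, play the centered design, repeating points if needed. Otherwise play the corner design.
> 4. From the observed values, form the function $\ell_t$ specified in Appendix C.
> 5. Set $W_{t+1}(x)=\min_{y\in\mathcal G}\{W_t(y)+\ell_t(y)+\|x-y\|\}$.

**Remark 1** (Sampling). The vector $\xi$ is integrated out and never sampled, so Algorithm 1 is deterministic. We make no claim of computational efficiency.

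## IV. Performance Analysis

### A. Optimality and feasibility metrics

We use the dynamic regret and fit of [1]:
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\frac1M\sum_{i=1}^M f_t(x_{i,t})-f_t(x_t^*)\Big),\qquad \mathrm{Fit}_T=\Big\|\Big[\frac1M\sum_{t,i}\mathbf g_t(x_{i,t})\Big]^+\Big\|.$$

### B. Main results

After rescaling, the conditions of [1] imply the following.

**(as1)** Every $f_t$ and $g_t^n$ is convex.

**(as2)** These functions are 1-Lipschitz on $\mathcal X$.

**(as3)** There are $\tilde x\in\mathcal X$ and a known $\eta\in(0,1]$ with $\mathbf g_t(\tilde x)\le-\eta\mathbf 1$ for all $t$.

**(as4)** $\mathcal X\subseteq\mathbb B$ is compact and convex, with nonempty interior.

All our lower bounds use $\mathcal X=\mathbb B$, $|f_t|\le2$ and $\mathbf g_t\equiv-\mathbf 1$. They therefore hold however much fit is tolerated.

**Theorem 1** (lower bounds). *Let $1\le V\le T$, and fix any learner, possibly randomized.*

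*(a) If $M\le d$, nature can force $\mathrm{Reg}_T\ge T/(4d+8)$ with budget $0$.*

*(b) Let $M=d+1$ and $B\ge1$. If the learner guarantees $\mathrm{Reg}_T\le B$ against budget $0$, then with budget $V$ nature can force*
$$\boxed{\mathrm{Reg}_T\ge cT\min\{1,V/B\}.}$$

*(c) For every $M$, nature can force $\mathrm{Reg}_T\ge V/32$ with budget $V$.*

*Proof.* See Appendix B.

Parts (a) and (c) are elementary. In part (b), the learner can guard against a hidden move only through actions that are costly when no move has occurred. The next theorem shows that there is no further obstacle.

**Theorem 2** (matching upper bounds). *Under (as1)–(as4), for every budget $V\ge0$, Algorithm 1 satisfies $\mathrm{Reg}_T\le5U/\eta$ and $\mathrm{Fit}_T\le3\sqrt N\,U$, where*
$$U=\begin{cases}C(\ln T)^C(1+V)/\beta+C\beta T,&M=d+1,\\ C(1+V)\ln T,&M\ge d+2.\end{cases}$$

*Proof.* See Appendix C.

**Corollary 1.** *For fixed $d$ and $\eta$, $\mathcal X=\mathbb B$, and $1\le V\le T$, the minimax regret is*
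$$\boxed{\Theta(T)\ \text{ if }M\le d,\qquad\tilde\Theta(\sqrt{VT})\ \text{ if }M=d+1,\qquad\tilde\Theta(V)\ \text{ if }M\ge d+2.}$$

*Proof.* Only the middle case needs comment. For the upper bound take $\beta=\sqrt{V/T}$. For the lower bound, let $R$ be a learner's worst regret against budget $V$. Theorem 1(b) with $B=\max\{1,R\}$ gives $R\ge cT$ or $R^2\ge cVT$. ∎

The constants in Theorem 2 grow quickly with $d$, and some such growth is necessary.

**Theorem 3** (dependence on dimension). *If $M\ge2$ and $\ln M\le d/128$, then against any learner, nature with budget $V\ge0$ can force*
$$\mathrm{Reg}_T\ge\frac12\sqrt{\frac{\ln M}{d}}\ \min\Big\{T,\ \frac{1+V}{12}\Big(\frac d{16\ln M}\Big)^{d/2}\Big\}.$$

*Proof.* See Appendix D.

**Remark 2** (Optimal regret). At $M=d+1$, taking $B$ of order $\beta T$ in Theorem 1(b) shows that (1), capped at $T$, is the optimal tradeoff for every $\beta\ge T^{-1/2}$. In particular, regret $O(\sqrt T)$ at $V=0$ forces regret $\Omega(V\sqrt T)$ for $1\le V\le\sqrt T$. The gap between Theorem 2 and Corollary 1 of [1] is thus unavoidable here, although it disappears when the actions are hidden [4]. Our lower bounds do not contradict the analysis of [1] for hidden actions. Our upper bounds hold for either order of play, so $d+2$ values reduce $V\sqrt T$ to $V\ln T$ without knowledge of $V$.

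**Remark 3** (Ties). As in [1], the benchmark (2) may be any selection of minimizers. The proof of Theorem 1(b) uses losses with several minimizers, and we do not claim it when uniqueness is promised.

## V. Conclusions and the Road Ahead

When nature moves second, the rate $\sqrt{VT}$ of [1] is minimax optimal for exactly one number of function values, $M=d+1$. One value fewer makes tracking impossible. One value more brings the regret within a logarithm of the full-information rate in fixed dimension. The exact logarithmic and dimensional factors remain open, as does the case $M=d+1$ with unique minimizers or with $V<1$.

## Appendix

We use John's theorem [15] in two forms. An $n$-dimensional normed space has a Euclidean norm $|\cdot|$ such that the given norm lies between $|\cdot|$ and $\sqrt n|\cdot|$. An $n$-dimensional convex body lies between concentric balls of radii $1$ and $n$ for some Euclidean norm.

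We also use the following consequence of Cramer's rule and Hadamard's inequality.

**(D)** If each of the unit vectors $\nu_1,\dots,\nu_n\in\mathbb R^n$ has distance at least $\vartheta$ from the span of its predecessors, then the dual basis vectors have norm at most $\vartheta^{-n}$.

### A. Supporting lemmas

**Lemma 1.** *The function $h_t$ is convex, 1-Lipschitz and minimized over $\mathcal X$ at $x_t^*$. On every run, the regret is at most $(5/\eta)\sum_t r_t$ and the fit is at most $3\sqrt N\sum_t r_t$.*

*Proof.* This is the standard exact-penalty argument. Let $v=\max_n g_t^n(x)^+$. The point $(\eta x+v\tilde x)/(\eta+v)$ is feasible and within $2v/\eta$ of $x$. Hence $f_t(x)-f_t(x_t^*)\ge-2v/\eta$, and
$$(1+4/\eta)\big(h_t(x)-h_t(x_t^*)\big)\ge\max\{f_t(x)-f_t(x_t^*),\ 2v/\eta\}.$$
Average over the actions and sum over $t$. ∎

We now drop the index $t$ and extend $h$ to $\mathbb R^d$ by $x\mapsto\min_{y\in\mathcal X}\{h(y)+\|x-y\|\}$. The extension is convex, 1-Lipschitz and minimized at $x^*$. Note that $0\le r\le2$.

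The error term in the next lemma involves only positive parts. This lets us work in a tail of $\pi$.

**Lemma 2** (stability). *Let $\psi_1,\dots,\psi_n$ be affine with $\|\nabla\psi_i\|\le1$, and let $0<\alpha\le1/\lambda$. If $|\ell(x)-\ell(y)|\le\alpha\max_i|\psi_i^+(x)-\psi_i^+(y)|$ for all $x,y\in\mathcal G$, then*
$$\Psi(W+\ell)\ge\Psi(W)+\mathbb E_\pi\ell-3\lambda\alpha^2\sum_i\mathbb E_\pi\psi_i^+.$$

*Proof.* Fix $\xi$, and let $\Gamma(y)\ge0$ be the excess of $W(y)-\langle\xi,y\rangle$ over its minimum. Put $x_i^\pm=x_{\xi\pm\alpha\nabla\psi_i}$. Optimality of these points gives
$$\alpha\psi_i(x_i^-)-\Gamma(y)\le\alpha\psi_i(y)\le\alpha\psi_i(x_i^+)+\Gamma(y).$$
The same inequalities follow for $\psi_i^+$. Apply them to $y$ and to $x_\xi$, where $\Gamma=0$. With $D_i=\psi_i^+(x_i^+)-\psi_i^+(x_i^-)\ge0$, we obtain
$$\alpha|\psi_i^+(y)-\psi_i^+(x_\xi)|\le\Gamma(y)+\alpha D_i.$$
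Therefore $\min_y\{\Gamma(y)+\ell(y)\}\ge\ell(x_\xi)-\alpha\sum_iD_i$.

A shift of length at most $\alpha$ changes the density of $\xi$ by a factor between $\exp(-\lambda\alpha)$ and $\exp(\lambda\alpha)$. Thus $\mathbb ED_i\le2\sinh(\lambda\alpha)\mathbb E_\pi\psi_i^+\le3\lambda\alpha\,\mathbb E_\pi\psi_i^+$. ∎

**Lemma 3** (centered design). *Suppose that either (i) $n=d+1$ and $\beta=0$, or (ii) $n=d$, $\beta>0$ and $\mathbb E_\pi|\langle e,x-z\rangle|\le4\beta$ for a unit vector $e$. There are $n+1$ points of $\mathcal X$ whose $h$-values determine a number $s\ge0$, a seminorm $S\le\|\cdot\|$, and a function $P$ that is 1-Lipschitz for $S$, such that*
$$\mathbb E_\pi S(x-z)\le C(s+\beta),\qquad r\le C\big(s+\beta+S(x^*-z)\big),\tag{3}$$
$$P(x^*)=0,\qquad\mathbb E_\pi P\ge cs-C\beta.\tag{4}$$

*Proof.* **Step 1: heavy points.** Let $\mathcal U$ be the $n$-dimensional space of affine functions, required in case (ii) to be constant along $e$. Choose a Euclidean norm on $\mathcal U$ with $|u|\le\mathbb E_\pi|u(x)|\le\sqrt n|u|$. Write $u(x)=m(x)\langle\nu(x),u\rangle$, where $m(x)>0$ and $|\nu(x)|=1$. Summing over an orthonormal basis gives $\mathbb E_\pi m\le n^{3/2}$.

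Set $\vartheta=1/(4n^{3/2})$ and $\delta=1/(2n+2)$. Partition the support of $\pi$ into $K\le C$ cells, on each of which $\nu$ has diameter at most $\delta\vartheta^n/4$. Call a cell $A$ *heavy* if $\mathbb E_\pi[m1_A]\ge1/(4K)$.

For a unit $u$, each of the following sets contributes at most $1/4$ to $\mathbb E_\pi|u(x)|\ge1$:

- the points with $|\langle\nu(x),u\rangle|<\vartheta$;
- the cells that are not heavy;
- in case (ii), the points with $|\langle e,x-z\rangle|>16\beta m(x)$.

Some support point therefore avoids these sets. Choose such points $p_1,\dots,p_n$ successively, each time with $u$ orthogonal to the earlier $\nu(p_k)$.

Put $m_k=m(p_k)$, and let $\mathbf u=(u_1,\dots,u_n)$ be the basis dual to the $\nu(p_k)$. By (D), $\mathbb E_\pi|u_j(x)|\le C$. With $e_k$ the $k$th standard basis vector, (D) also gives
$$\|\mathbf u(x)/m(x)-e_k\|_\infty\le\delta/4\quad\text{on the cell }A_k\text{ of }p_k.\tag{5}$$

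Every $u\in\mathcal U$ equals $\sum_ku(p_k)u_k/m_k$. Hence $y^\circ=\sum_ku_k(y)p_k/m_k$ is an affine combination of the $p_k$, and all functions in $\mathcal U$ agree at $y$ and $y^\circ$. In case (i), $y=y^\circ$ and we put $a=0$. In case (ii), $y=y^\circ+a(y)e$, where
$$a(y)=\langle e,y-z\rangle-\sum_ku_k(y)\langle e,p_k-z\rangle/m_k.$$
In both cases $\mathbb E_\pi|a|\le C\beta$.

**Step 2: the actions.** For $\tau\in\mathbb R^n$ with $\sigma(\tau):=\sum_k\tau_k/m_k>0$, let $p(\tau)=\sigma(\tau)^{-1}\sum_k\tau_kp_k/m_k$. Play $p(\mathbf 1)$ and the $n$ points $p(\mathbf 1+e_j)$. The first is a convex combination of the others, so the largest value $\bar h$ occurs at some $p(\mathbf 1+e_k)$.

The perspective $\hat h(\tau)=\sigma(\tau)(h(p(\tau))-\bar h)$ is positively homogeneous and subadditive. It vanishes at $\mathbf 1+e_k$ and is nonpositive on the cone spanned by the $\mathbf 1+e_j$. That cone contains $\mathbf 1-\tau$ whenever $\|\tau\|_\infty\le\delta$, because the coefficients are $(1+\sum_i\tau_i)/(n+1)-\tau_j\ge0$.

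Put $s=-\hat h(\mathbf 1)$. Apply subadditivity to $\mathbf 1=\tau+(\mathbf 1-\tau)$ and to $\mathbf 1+e_k=\tau+\frac12\mathbf 1+\frac12(\mathbf 1-2(\tau-e_k))$. With homogeneity, this yields
$$\hat h(\tau)\ge-s\|\tau\|_\infty/\delta,\qquad\text{and}\qquad\hat h(\tau)\ge s/2\ \text{ if }\|\tau-e_k\|_\infty\le\delta/2.\tag{6}$$
Since $\sigma(\mathbf u(y))=1$ and $p(\mathbf u(y))=y^\circ$, every $y\in\mathbb R^d$ satisfies
$$h(y)-\bar h\ge\hat h(\mathbf u(y))-|a(y)|.\tag{7}$$

**Step 3: the estimates.** Define the seminorms
$$Q(v)=s\max_j|\langle\nabla u_j,v\rangle|+|\langle\nabla a,v\rangle|,\qquad S(v)=\inf_w\{Q(w)+\|v-w\|\}.$$
The first part of (3) follows from $S\le Q$. By (6) and (7), $\bar h-h(y)\le C(s+\beta+Q(y-z))$. Adding $\|x^*-y\|$ and minimizing over $y$ gives the second part.

We claim that $S(x^*-x)\ge\delta sm(x)/4-|a(x)|$ for $x\in A_k$. We may assume $S(x^*-x)<\delta sm(x)/4$. Choose $y$ with $Q(y-x)+\|x^*-y\|<\delta sm(x)/4$. By (5), the second part of (6) applies to $\mathbf u(y)/m(x)$. Then (7) gives
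$$0\ge h(x^*)-\bar h\ge sm(x)/2-|a(x)|-\delta sm(x)/4.$$
So $|a(x)|\ge\delta sm(x)/4$, which proves the claim. Since $A_k$ is heavy, (4) holds for
$$P(y)=\max_{x\in A_k}\big[\delta sm(x)/4-|a(x)|-S(y-x)\big]^+.\qquad∎$$

**Lemma 4** (corner design). *Let $\beta\ge1/T$, and suppose that $\mathbb E_\pi|\langle q,x-z\rangle|>4\beta$ for every unit $q$. Let $J=\lceil C\ln T\rceil$ with $C$ large. There are a unit vector $e$ and linearly independent affine functions $b_1,\dots,b_d$, with a common zero $v_0$ interior to $\mathcal X$, such that*
$$\langle\nabla b_j,e\rangle\ge1,\qquad\|\nabla b_j\|\le7,\qquad\mathbb E_\pi b_j^+\le2\beta,\qquad\mathbb E_\pi P_k\ge\beta J^{-C}$$
*for all $j,k$. Here $P_k=\big[\min\{\sum_jb_j,\ \min_{j\ne k}(-b_j)\}\big]^+$.*

*Proof.* Identify $b(x)=\langle q,x-z\rangle-w$ with $(q,w)$, and put $F(b)=\mathbb E_\pi b^+$. This function is convex, positively homogeneous and 3-Lipschitz in $(q,w)$. The hypothesis implies $\beta<1/4$ and
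$$F(q,w)\ge\max\{2\beta-w^+,\,-w\}\quad\text{for }\|q\|\ge1.\tag{8}$$

**Step 1: a region of admissible functions.** Put $\gamma=\beta/(4\ln(2/\beta))\le\beta/8$. Let $(e,w_0)$ minimize $F(q,w)+\gamma\ln w$ over $\|q\|=1$ and $w\ge\beta$, and let $F_0=F(e,w_0)$. Since $F(e,2)=0$, we have $w_0\le2$ and $F_0\le\beta/4$.

On the $d$-dimensional affine space $\{(q,w):\langle q,e\rangle=1\}$, consider the concave function
$$H_0=F_0+\gamma(2-w/w_0)-F.$$
Its maximum is at least $\gamma$. We claim that on $\{H_0\ge0\}$,
$$0<w\le\beta/\gamma,\qquad F\le\beta/2,\qquad\ln\|q\|\le1.\tag{9}$$
If $w\le0$, then $F\le\beta/2+|w|/8$, contradicting (8). The first two assertions follow. Next, (8) applied to $(q,w)/\|q\|$ gives $w/\|q\|\ge\beta$. Minimality of $(e,w_0)$ therefore implies
$$\gamma\ln\|q\|\le F-F_0+\gamma\ln(w/w_0)\le\gamma(2-w/w_0)+\gamma(w/w_0-1)=\gamma.$$

**Step 2: moving the top away from the boundary.** Start with $H=H_0$, and write
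$$\mathcal C=\{H\ge0\},\qquad\bar H=\max H,\qquad\mathcal T=\{H\ge(1-1/J)\bar H\}.$$
Choose a Euclidean norm $|\cdot|$ for which $\mathcal C$ lies between balls of radii $1$ and $d$ centered at some $b_c$. Put $\varepsilon=c/J$.

Suppose that some $b\in\mathcal T$ is within $\varepsilon$ of $\partial\mathcal C$. Let $\phi$ be the signed distance to a supporting hyperplane at the nearest boundary point, with $\phi\ge0$ on $\mathcal C$. Replace $H$ by $H-\bar H\phi/(J\varepsilon)$. The new function is at least $(1-2/J)\bar H$ at $b$ and nonpositive on $\partial\mathcal C$. By concavity, its nonnegative set lies in $\mathcal C\cap\{\phi\le J\varepsilon\}$. For small $c$, this set has at most half the volume of $\mathcal C$. Update $\mathcal C$, $\bar H$, $\mathcal T$ and the norm, and repeat.

During the first $J$ replacements, $\bar H\ge\gamma(1-2/J)^J\ge\gamma/16$. Each $H$ is an affine function minus $F$. Since $H$ attains its maximum, the slope of that affine function is a subgradient of $F$ on our affine space. So $H$ is 6-Lipschitz in $(q,w)$, and $\mathcal C$ has volume at least $c\gamma^d$ in these coordinates. By (9), the initial volume is at most $C\ln T$.

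The process therefore stops within $J$ replacements. At that point $\gamma/16\le\bar H\le\beta$, property (9) holds on $\mathcal C$, and $\mathcal C$ contains the $\varepsilon$-neighborhood of $\mathcal T$.

**Step 3: a hyperplane through $d$ heavy points.** For a support point $x$, write
$$b(x)=m(x)\big(\langle\nu(x),b-b_c\rangle+o(x)\big),\qquad m(x)>0,\quad|\nu(x)|=1.$$
Call $x$ *active* if some $b\in\mathcal T$ vanishes at $x$. Then $|o(x)|\le d$. Moreover, $b'(x)\ge\varepsilon m(x)/4$ for all $b'$ within $\varepsilon/4$ of $b+\varepsilon\nu(x)/2$. Averaging $F\le\beta/2$ over $\mathcal C$ gives
$$\mathbb E_\pi[m1_{\rm active}]\le\mu:=\beta(4d/\varepsilon)^{d+1}.$$
Set
$$\Delta=\frac{\bar H}{8d^2J},\qquad\vartheta=\frac\Delta\mu,\qquad\rho=\frac{\varepsilon\vartheta^d}4,\qquad\omega=\frac\rho{10d(d+1)}.$$
Each of $\Delta/\beta$, $\vartheta$, $\rho$ and $\omega$ is at least $J^{-C}$. Partition the active points into $K\le J^C$ cells on which $(\nu,o)$ has diameter at most $\omega$. Call a cell $A$ *heavy* if $\mathbb E_\pi[m1_A]\ge\Delta/K$.

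We construct $b^{(k)}$ vanishing at points $p_1,\dots,p_k$, with $H(b^{(k)})\ge(1-k/(dJ))\bar H$. Let $b^{(0)}$ maximize $H$. Given $k<d$, take a unit $u$ orthogonal to $\nu(p_1),\dots,\nu(p_k)$. Call $x$ *useful* if it lies in a heavy cell and $|\langle\nu(x),u\rangle|\ge\vartheta$.

The function $\tau\mapsto H(b^{(k)}+\tau u)$ is concave and piecewise linear. Its slope drops by $\pi(x)m(x)|\langle\nu(x),u\rangle|$ where $b^{(k)}+\tau u$ vanishes at $x$. Choose the sign of $u$ so that the left derivative at $0$ is nonnegative. Take the first $\tau\ge0$ at which $b^{(k)}+\tau u$ vanishes at a useful point or reaches $\partial\mathcal T$.

We have $\tau\le2d$, and all earlier drops come from active points that are not useful. These drops total at most $\vartheta\mu+\Delta=2\Delta$. So $H$ has fallen by at most $4d\Delta=\bar H/(2dJ)$, and $\partial\mathcal T$ has not been reached. This defines $b^{(k+1)}$ and a useful point $p_{k+1}$.

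**Step 4: tilting the hyperplane.** Let $b_*=b^{(d)}\in\mathcal T$, and let $u_1,\dots,u_d$ be dual to the $\nu(p_k)$. By (D), the functions
$$b_j'=b_*+\rho\Big(u_j-\frac1{2d}\sum_iu_i\Big)$$
lie within $\varepsilon/2$ of $b_*$. The coordinate $w=-b(z)$ is positive on the $\varepsilon$-ball around $b_*$. Hence $s_j:=2-b_j'(z)/b_*(z)\in[1/2,3/2]$.

Define $b_j=b_j'+s_jb_*$. The first three bounds of the lemma follow from (9). Also,
$$b_j(z)=2b_*(z)<0,\qquad b_j(p_k)=\rho\,m(p_k)\Big(1_{j=k}-\frac1{2d}\Big).$$
The last matrix is invertible, so the $b_j$ are linearly independent. They share a positive value at the average of the $p_k$ with weights proportional to $1/m(p_k)$. They therefore share a zero $v_0$ strictly between that point and $z$, and $v_0$ is interior to $\mathcal X$.

On the cell of $p_k$, each $b_j/m$ differs from its value at $p_k$ by at most $\frac52(d+1)\omega=\rho/(4d)$. Thus $P_k\ge\rho m/(4d)$ there, and $\mathbb E_\pi P_k\ge\rho\Delta/(4dK)\ge\beta J^{-C}$. ∎

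### B. Proof of Theorem 1

Nature randomizes independently of the learner, so some fixed outcome of its draws achieves each bound.

**Part (a).** Draw $\theta$ uniformly from $\mathbb B$ and set $x_t^*=\theta$. The actions of slot $t$ lie in a hyperplane $\langle e,x\rangle=a$ with $\|e\|=1$. Use
$$f_t(x)=\tfrac14\big[\langle e,x-\theta\rangle^2-(a-\langle e,\theta\rangle)^2\big].$$
All observed values are zero, so the actions are independent of $\theta$. Each slot costs $\frac14\mathbb E(a-\langle e,\theta\rangle)^2\ge1/(4d+8)$.

**Part (b).** Call a slot *outer* if all its actions have norm at least $1/4$, and *inner* otherwise. For an inner slot we first construct a loss $f$ and a ball $D\subset\frac12\mathbb B$ of radius $1/32$, both depending only on the actions. The loss will vanish at every action and take its minimum value $-1/32$ on all of $D$.

Suppose the actions form a nondegenerate simplex. Let $\phi_i$ be the signed distance to the facet opposite vertex $i$, positive inside. Among any three unit vectors, two have inner product at least $-1/2$. Choose such a pair $\nabla\phi_i,\nabla\phi_j$. Their normalized sum $e$ has inner product at least $1/2$ with each. If the simplex is degenerate, let $\phi_i=\phi_j$ be a signed distance to a hyperplane containing it, and let $e$ be its gradient.

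In either case put
$$f=\max\{-\phi_i,\,-\phi_j,\,-1/32\}.$$
At each action both distances are nonnegative and at least one is zero, so $f$ vanishes there. Center $D$ at $x+e/8$, where $x$ is an action with $\|x\|<1/4$. Both distances are at least $1/32$ on $D$, as required.

The *phase* of a slot is the number of earlier outer slots. Let $n=\lfloor64B\rfloor+1$. Draw $\theta$ uniformly from $\frac12\mathbb B$, and independently draw a uniform subset $I\subseteq\{0,\dots,n-1\}$ of size $\min\{n,\lfloor V\rfloor\}$. Nature plays as follows.

- In an outer slot, $f_t=\|x\|^2/2$ and $x_t^*=0$.
- In an inner slot whose phase is not in $I$, $f_t=0$ and $x_t^*=0$.
- In an inner slot whose phase is in $I$, $x_t^*=\theta$. The loss is $f$ if $\theta\in D$, and $0$ otherwise.

Each phase in $I$ adds at most $1$ to the path length, so the budget is respected. The feedback does not depend on $(\theta,I)$. It equals the feedback for $I=\emptyset$, an instance of budget $0$ in which every outer slot costs at least $1/32$.

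By Markov's inequality, with probability at least $1/2$ there are at most $64B$ outer slots. Condition on any action sequence with this property. Every inner slot then has phase below $n$, and expected cost $(|I|/n)16^{-d}/32$. So every slot costs at least $c\min\{1,V/B\}$ in expectation. No slot ever has negative regret, and the claim follows.

The construction also works with differentiable losses. In the nondegenerate case, give vertex $k$ the affine piece $-\phi_l-\epsilon\sum_{k'\ne k}\phi_{k'}$, with $l\in\{i,j\}\setminus\{k\}$ and $\epsilon>0$ small. In the degenerate case keep the single piece $-\phi_i$. Take the maximum of the pieces and $-1/64$, and halve it. The result is affine near every action and constant near $D$, so a small symmetric mollification preserves these values.

**Part (c).** For $t\le\lfloor V\rfloor$ draw $x_t^*=\pm e_1/2$ independently with equal probabilities, and keep it fixed afterwards. With $f_t=\|x-x_t^*\|^2/4$, each of these slots costs at least $1/16$ in expectation. ∎

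### C. Proof of Theorem 2

Take $\kappa=c/\lambda$ if $M\ge d+2$, and $\kappa=\beta J^{-C}$ if $M=d+1$, with $c$ small and $C$ large. In each slot we construct a 1-Lipschitz function $\ell$ from the observed values such that
$$\ell(x^*)\le1/T-\kappa r,\qquad\Psi(W+\ell)\ge\Psi(W)-C\kappa\beta.\tag{10}$$

**Centered design.** Let $R(x)=C(s+\beta+S(x-z))$, so that $r\le R(x^*)$ by (3). Put $\ell=\alpha P-\kappa R$, with $0\le\alpha\le c/\lambda$ chosen below. The first part of (10) follows from (4).

John's theorem, applied modulo the kernel of $S$, gives at most $d$ linear forms $L_i$ with $\max_i|L_i|\le S\le d\max_i|L_i|$. The functions $\psi=\pm L_i(\cdot-z)$ have gradients of norm at most $1$ and satisfy
$$S(x-y)\le2d\max_\psi|\psi^+(x)-\psi^+(y)|,\qquad\sum_\psi\mathbb E_\pi\psi^+\le C(s+\beta).$$
Lemma 2 yields
$$\Psi(W+\ell)-\Psi(W)\ge\alpha(cs-C\beta)-C\big(\kappa+\lambda(\alpha+\kappa)^2\big)(s+\beta).$$
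If $s\ge C'\beta$ for a large constant $C'$, take $\alpha=c'/\lambda$ with $c'$ small. The right side is then nonnegative once $\kappa/\alpha$ is small enough. Otherwise take $\alpha=0$, and the right side is at least $-C\kappa\beta$.

**Corner design.** The gradients of the $b_j$ are independent, because the $b_j$ are independent and have a common zero. Let $a_1,\dots,a_d$ be the dual basis. Play $v_0$ and $v_j=v_0+\zeta a_j$, with $0<\zeta\le1/T$ small enough that all these points lie in $\mathcal X$. For a vector $q$ write $q_j=\langle q,a_j\rangle$, so that $\langle q,x-v_0\rangle=\sum_jq_jb_j(x)$.

*Case 1: $h(v_0)$ is a largest value.* A subgradient $q$ at $v_0$ has every $q_j\le0$, and $\sum_j|q_j|\le-\langle q,e\rangle\le1$. Hence
$$r\le\sum_j|q_j|\,b_j(x^*)\le\max_jb_j^+(x^*).$$
Take $\ell=-\kappa\max_jb_j^+$. Lemma 2 with $\psi_j=b_j/7$ gives (10).

*Case 2: a largest value is $h(v_k)>h(v_0)$.* A subgradient $q$ at $v_k$ has $q_k>0$ and $q_j\le q_k$ for all $j$. If $P_k(x^*)>0$, then $b_j(x^*)<0$ for $j\ne k$, and
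$$0\ge h(x^*)-h(v_k)\ge\sum_jq_jb_j(x^*)-\zeta q_k\ge q_k\Big(\sum_jb_j(x^*)-\zeta\Big).$$
Thus $P_k(x^*)\le\zeta$. Take $\ell=\alpha P_k-2\kappa$ with $\alpha\le1$, which satisfies the first part of (10).

Put $\psi_k=b_k/14$, and $\psi_j=(b_k+b_j)/14$ for $j\ne k$. Then $P_k=\Phi(\psi_1,\dots,\psi_d)$, where $\Phi$ is $28d$-Lipschitz in the maximum norm and vanishes unless all its arguments are positive. Consequently $P_k=\Phi(\psi_1^+,\dots,\psi_d^+)$. With $C_0$ the exponent in Lemma 4, Lemma 2 gives
$$\Psi(W+\ell)-\Psi(W)\ge\alpha\beta J^{-C_0}-C\lambda\alpha^2\beta-2\kappa.$$
This is nonnegative for $\alpha=cJ^{-C_0}/\lambda$ and our choice of $\kappa$.

**Summation.** We have $\mathbb E\exp(\lambda\|\xi\|/2)=2^d$, so $\Pr(\|\xi\|>1)\le1/T$. For $\|\xi\|\le1$, the functions $W_{t+1}$ and $W_t+\ell_t$ have the same tilted minimum. In general $W_{t+1}\ge W_t+\ell_t-2$, since $W_t$ and $\ell_t$ are 1-Lipschitz. Also $\Psi(0)\ge-\mathbb E\|\xi\|=-d/\lambda\ge-1$. By (10),
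$$\Psi(W_{T+1})\ge-3-C\kappa\beta T.$$

Let $\theta_t\in\mathcal G$ be within $1/T$ of $x_t^*$. Using $\mathbb E\xi=0$ and unrolling the update,
$$\Psi(W_{T+1})\le W_{T+1}(\theta_T)\le\sum_t\ell_t(\theta_t)+\sum_{t\ge2}\|\theta_t-\theta_{t-1}\|\le V+4-\kappa\sum_tr_t.$$
Hence $\sum_tr_t\le(V+7)/\kappa+C\beta T$, and Lemma 1 completes the proof. ∎

### D. Proof of Theorem 3

The bound resembles the Bárány–Füredi bound for deterministic volume estimation [14]. Let $\sigma$ be volume normalized so that $\sigma(\mathbb B)=1$. We use two published facts.

- For distinct $x_1,\dots,x_n$ there are numbers $y_i$ such that every cell $\mathcal C_i=\{q\in\mathbb B:\langle q,x_i\rangle-y_i\ge\langle q,x_j\rangle-y_j\ \forall j\}$ has measure $1/n$ [13].
- A convex body $\mathcal C$ with centroid $\bar q$ satisfies $\sigma(\mathcal C)\,\sigma((\mathcal C-\bar q)^\circ)\le1$, where $\circ$ denotes the polar body (Blaschke–Santaló [15]).

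Apply the first fact to the $n\le M$ distinct actions of a slot. Relabel and shift so that $y_1=\min_iy_i=0$. Put $\epsilon=\sqrt{\ln M/d}$. Call $\theta\in\mathbb B$ *good* if every $\mathcal C_i$ contains some $q_i$ with $\langle q_i,\theta-x_1\rangle<-\epsilon$. For a good $\theta$, define
$$f(x)=\max\Big\{-\epsilon,\ \max_i\big(y_i+\langle q_i,x-x_i\rangle\big)\Big\}.$$
The definition of the cells gives $f(x_i)=y_i\ge0$. Each affine piece is at most $0$ at $x_1$, and hence below $-\epsilon$ at $\theta$. So $\theta$ minimizes $f$ and the slot costs at least $\epsilon$, while the feedback does not depend on $\theta$.

Next we bound the measure of the points that are not good. The $2k$th moment of a coordinate under the uniform law on $\mathbb B$ is $(2k-1)!!/\prod_{j=1}^k(d+2j)$. Therefore $\int_{\mathbb B}\exp\langle v,q\rangle\,d\sigma(q)\le\exp(\|v\|^2/(2d))$. Let $\bar q_i$ be the centroid of $\mathcal C_i$. Jensen's inequality on $\mathcal C_i$ with $v=d\bar q_i$ gives $\|\bar q_i\|\le\sqrt2\,\epsilon$.

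If cell $i$ violates goodness, then $\langle q-\bar q_i,x_1-\theta\rangle\le(1+\sqrt8)\epsilon$ for all $q\in\mathcal C_i$. Thus $x_1-\theta\in(1+\sqrt8)\epsilon(\mathcal C_i-\bar q_i)^\circ$. By the second fact and $\ln M\le d/128$, the points that are not good have measure at most
$$M^2\big((1+\sqrt8)\epsilon\big)^d\le(4\epsilon)^d=:\delta.$$

Use $1+\lfloor V/2\rfloor\ge(1+V)/3$ blocks of $\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$ slots each, truncated at time $T$. In each block draw a fresh uniform $\theta\in\mathbb B$ and set $x_t^*=\theta$. Nature plays $f$ when $\theta$ is good, and $0$ otherwise. After the last block it plays $0$ and keeps $x_t^*$ fixed. The path length is at most $V$.

Compare a block with the run in which the values $y_i$ are always returned. That run is independent of $\theta$, and the two runs agree until $\theta$ first fails to be good. By a union bound, with probability at least $1/2$ this never happens in the block. Every slot of every block therefore costs at least $\epsilon/2$ in expectation, which proves the theorem. ∎
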